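\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\S}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathbf d}
\newcommand{\zz}{\mathbf z}
\newcommand{\tO}{\widetilde O}
\newcommand{\Gap}{\mathrm{OptGap}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Price of a Single Trial in Discounted General-Utility\\ Markov Decision Processes, With and Without a Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

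\begin{document}
\maketitle

\begin{abstract}
We determine the optimal single-trial value of a discounted general-utility Markov decision process (GUMDP) to first order in $h=1-\gamma$, and attain it without tree search. The results concern convex objectives with a connected, nondegenerate optimum, including state-action entropy maximization in every communicating environment. First, for smooth objectives, the single-trial optimum exceeds the infinite-trials optimum by $\Lambda h+O(h^{7/6})$, where $\Lambda$ is the value of a linear scheduling problem. A policy that postpones noisy actions and reads its running occupancy once attains this value, while stationary policies can lose an arbitrarily large factor. Second, for adversarial objectives, the excess is exponentially small in $1/h$. Third, for smooth objectives with an interior optimum, no simulator is needed. An agent that learns the dynamics during the trajectory on which it is evaluated can achieve an optimality gap of $(\Gamma+o(1))\,h/\log(1/h)$, where $\Gamma$ is the value of an experimental design problem. A local minimax lower bound matches both this rate and the constant $\Gamma$.
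\end{abstract}

\section{Introduction}

A Markov decision process (MDP) scores a policy by a linear function of its state-action occupancy \citep{puterman}. Exploration, imitation and protection against several possible costs call for non-linear functions. General-utility MDPs (GUMDPs) allow these, and they reduce to convex programs when a convex objective is applied to the \emph{expected} occupancy \citep{hazan,zhang,zahavy}.

An agent that acts only once is instead judged on the occupancy of its own trajectory. \citet{mutti22,mutti23} showed that, over a finite horizon, this changes the optimal value, makes history dependence necessary and makes planning hard. For the discounted setting, \citet{santos25} bounded the mismatch between the two criteria for a fixed policy. Our starting point is the work of \citet{santos26}, who studied discounted single-trial \emph{optimization}. They separated stationary, Markovian and non-Markovian policies, proved NP-hardness, and applied Monte-Carlo tree search to an exponentially large MDP whose state contains the running occupancy. Their work leaves three questions. How much does the best policy lose by having only one trial? Can this best value be attained efficiently? Is the simulator, which they list as a limitation, necessary?

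Related results do not settle these questions. The occupancy MDP has been extended to risk-aware objectives \citep{santosrisk}. For submodular trajectory rewards, \citet{rohwedder} obtain a logarithmic approximation factor in quasi-polynomial time. Along one undiscounted trajectory of length $H$, \citet{cheung} comes within $\tO(H^{-1/2})$ of the convex relaxation in unknown communicating MDPs, and \citet{tarbouriech} and \citet{mutny} study experimental design objectives. For bandits with a strongly convex objective and an interior optimum, \citet{berthet} prove an upper bound of order $\log^2(H)/H$ and a lower bound of order $1/H$. These works use different criteria from ours, in several cases under weaker assumptions. None identifies the leading term of the discounted single-trial loss.

In this work, we answer the three questions for nondegenerate problems with a long effective horizon $1/h$, where $h=1-\gamma$. First, for smooth objectives, the price of a single trial is $\Lambda h+O(h^{7/6})$ for an explicit $\Lambda$. It is attained by solving one convex program and one linear program (Theo.~\ref{thm:smooth}). Second, for adversarial objectives, the price is at most $e^{-\Omega(1/h)}$ (Theo.~\ref{thm:adv}). Third, for smooth objectives with an interior optimum, the additional minimax price of having no model and no simulator is $(\Gamma+o(1))h/\log(1/h)$ for an explicit $\Gamma$ (Theo.~\ref{thm:learn}). This is of smaller order than the reciprocal of the effective horizon. The learner that achieves it does almost all of its exploration \emph{after} almost all of its occupancy has been accrued.

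Several ingredients have precedents. Linear corrections around a nondegenerate optimum are used in revenue management \citep{jasin} and in restless bandits, where they give gaps exponentially small in the number of arms \citep{gast}. Using the tail of a discounted sum to hit a target exactly is classical in repeated games \citep{sorin,fudenberg}. Our scheduling problem is a relative of the ordering rule of \citet{smith}, and our statistical lower bound uses the van Trees method \citep{vantrees,gill}.

\section{Background}

\subsection{GUMDPs in the single-trial regime}
Let $\S$ and $\A$ be finite state and action spaces, $\X=\S\times\A$, and $p_0$ the initial distribution. We view the transition kernel $P$ as a matrix with columns $P(\cdot|x)$, $x\in\X$. Write $x_t=(s_t,a_t)$ and
\[
h=1-\gamma,\qquad \ell=\log(1/h),\qquad w_t=h\gamma^t .
\]
Basis vectors are denoted by $e_x$ and $e_s$, and $\|\cdot\|$ is the Euclidean or operator norm. The \emph{running occupancy} and the \emph{empirical occupancy} are
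\[
o_t=\sum_{j<t}w_je_{x_j},\qquad \dd=\sum_{t\ge0}w_te_{x_t}\in\Delta(\X).
\]
Thus $\gamma^t$ is the mass that remains to be placed at time $t$. For a convex $f:\Delta(\X)\to\R$, the single-trial and infinite-trials objectives are
\[
F_1(\pi)=\E[f(\dd)],\qquad F_\infty(\pi)=f(\E[\dd]).
\]
Let $F_1^*$ and $F_\infty^*$ be their infima over the class $\Pi_{\rm NM}$ of all randomized history-dependent policies, and let $\Gap(\pi)=F_1(\pi)-F_1^*$. Jensen's inequality gives $F_1^*\ge F_\infty^*$. We call the difference the \emph{price of a single trial}.

\subsection{Stationary occupancies}
Define the flow matrix $B$ by $Be_{(s,a)}=e_s-P(\cdot|s,a)$, and let
\[
\D=\{\rho\in\Delta(\X):B\rho=0\}.
\]
We write $\D(P)$ when the kernel varies. A nonnegative $\rho$ with positive state marginals defines the stationary policy $\pi_\rho(a|s)=\rho(s,a)/\sum_{a'}\rho(s,a')$.

Let $d^*$ minimize $f$ over $\D$ and let $\X_0$ be its support. We use the subspaces
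\begin{gather*}
\V=\{z\in\R^\X: z=0\text{ off }\X_0,\ \one^\top z=0\},\qquad \Z=\{z\in\V:Bz=0\},\\
\W=\{m\in\R^\S:\one^\top m=0\}.
\end{gather*}
A number $\kappa\ge\max\{2,|\X|\}$ measures the conditioning of the instance.

\begin{assumption}[Connected optimum]\label{as:conn}
We have $|f|\le\kappa$, and $d^*\ge1/\kappa$ on $\X_0$. The graph on $\S$ with an edge $s\to s'$ whenever $d^*(s,a)P(s'|s,a)\ge1/\kappa$ for some $a$ is strongly connected.
\end{assumption}

\section{Policy Optimization with a Long Effective Horizon}\label{sec:plan}

In this section the kernel is known. We (i) identify the quantity that governs the price of a single trial; (ii) construct a policy that attains it; (iii) treat adversarial objectives; and (iv) show that connectivity cannot be dropped. For (i) and (ii) we impose the usual second-order and strict complementarity conditions.

\begin{assumption}[Smooth nondegenerate optimum]\label{as:smooth}
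Within distance $1/\kappa$ of $d^*$, $f$ is the restriction to $\Delta(\X)$ of a $C^3$ function whose first three derivatives have norm at most $\kappa$. The Hessian $Q=\nabla^2f(d^*)$ satisfies $z^\top Qz\ge\|z\|^2/\kappa$ on $\Z$. In the optimality condition
\begin{equation}\label{eq:kkt}
\nabla f(d^*)=B^\top\lambda+\mu\one+r,\qquad \lambda\in\W,\quad \mu\in\R,\quad r=0\text{ on }\X_0,
\end{equation}
we have $r\ge1/\kappa$ off $\X_0$.
\end{assumption}

In every communicating environment, both assumptions hold for some finite $\kappa$ for the entropy objective and for imitation of a fully supported policy (Appendix~\ref{app:obj}).

\subsection{The order of actions matters}
Write $\|z\|_Q^2=z^\top Qz$. By convexity, $\|\cdot\|_Q$ is a seminorm on vectors whose entries sum to zero. For $m\in\W$, let $Km$ minimize $\|z\|_Q$ over $z\in\V$ with $Bz=m$. This defines a linear map $K$ (Lemma~\ref{lem:split}), which gives the cheapest way of absorbing a flow imbalance. The \emph{noise cost} of a state-action pair is
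\[
\sigma(x)=\tfrac12\,\E_{s'\sim P(\cdot|x)}\big\|K\big(e_{s'}-P(\cdot|x)\big)\big\|_Q^2 .
\]
A visit to $x$ at time $t$ adds $w_t$ to the occupancy, but its noise contributes $w_t^2\sigma(x)$ to the objective. A given amount of occupancy is therefore less noisy when accrued late. Indexing time by the remaining mass $u=\gamma^t$ leads to the scheduling problem
\begin{equation}\label{eq:Lambda}
\Lambda=\inf\Big\{\int_0^1u\,\sigma^\top\rho(u)\,du\ :\ \rho:[0,1]\to\D\text{ measurable},\ \int_0^1\rho(u)\,du=d^*\Big\}.
\end{equation}

\subsection{The scheduling policy}
For an integer $N$, put $\delta=1/N$ and $u_k=1-(k-\frac12)\delta$. Divide time into blocks
\[
I_k=\{t:1-k\delta<\gamma^t\le1-(k-1)\delta\},\qquad k=1,\dots,N,
\]
each of mass $\delta+O(h)$. Let $\tau$ be the first timestep of the infinite block $I_N$. Given $\rho_1,\rho_N\in\D$, the \emph{schedule program} is the linear program
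\begin{equation}\label{eq:lp}
\min_{\rho_2,\dots,\rho_{N-1}\in\D}\ \delta\sum_{k=1}^Nu_k\,\sigma^\top\rho_k
\quad\text{s.t.}\quad \delta\sum_{k=1}^N\rho_k=d^*,\qquad \rho_k\ge\delta d^*\ \ (1<k<N).
\end{equation}
Let the columns of $U$ be an orthonormal basis of $\Z$, and set
\[
G=U(U^\top QU)^{-1}U^\top,\qquad \Phi=GQ,
\]
with $G=0$ if $\Z=\{0\}$. Then $\Phi$ is the $Q$-orthogonal projection onto $\Z$. The \emph{correction} at time $t$ is
\begin{equation}\label{eq:corr}
\rho^\circ_t=d^*-\gamma^{-t}\,\Phi\big(o_t-(1-\gamma^t)d^*\big).
\end{equation}
It lies in $d^*+\Z$ and satisfies $\Phi(o_t+\gamma^t\rho_t^\circ-d^*)=0$.

The policy $\pi_{\rm Sched}$ takes $N=\lceil h^{-1/6}\rceil$ and solves \eqref{eq:lp} with $\rho_1=\rho_N=d^*$. It follows $\pi_{\rho_k}$ on $I_k$ for $k<N$, and $\pi_{\rho_\tau^\circ}$ from time $\tau$ on. If the program is infeasible, or if $\rho^\circ_\tau\not\ge d^*/2$, it uses $\pi_{d^*}$ instead. Our first result is the following (proof in Appendix~\ref{app:smooth}).

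\begin{theorem}[The price of a single trial]\label{thm:smooth}
Under Assumptions~\ref{as:conn} and~\ref{as:smooth}, there is a $C$, bounded by a universal polynomial in $\kappa$, such that for all $\gamma$ and $p_0$:
\begin{enumerate}
\item $|F_1^*-F_\infty^*-\Lambda h|\le Ch^{7/6}$.
\item $\Gap(\pi_{\rm Sched})\le Ch^{7/6}$.
\item Every stationary policy $\pi$ satisfies $F_1(\pi)-F_\infty^*\ge\frac12(\sigma^\top d^*)\,h-Ch^{7/6}$.
\end{enumerate}
\end{theorem}

Computing $\pi_{\rm Sched}$ takes one convex program in $|\X|$ variables, one linear program in at most $N|\X|$ variables, and linear algebra. We treat these as solved exactly. If $\Lambda>0$, its excess over $F_\infty^*$ is within a factor $1+\epsilon$ of the best possible once $1/h$ exceeds a polynomial in $\kappa$ and $1/(\epsilon\Lambda)$. The policy reads the running occupancy at a single timestep.

\begin{remark}[Stationary policies]
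The constant schedule shows that $\Lambda\le\frac12\sigma^\top d^*$. The inequality is strict whenever $\sigma^\top z\ne0$ for some $z\in\Z$: use $d^*\pm\epsilon z$ on the two halves of $[0,1]$. Stationary policies, including those returned by infinite-trials solvers, are then suboptimal at first order. Sec.~\ref{sec:examples} shows that the ratio is unbounded.
\end{remark}

\subsection{Adversarial objectives}
Now let $f(d)=\max_kc_k^\top d$ for finitely many cost vectors. Minimizing $f$ over $\D$ is a linear program, and we assume that its solution is primal and dual nondegenerate.

\begin{assumption}[Nondegenerate vertex]\label{as:adv}
The maximum at $d^*$ is attained exactly by $c_0,\dots,c_m$. The map $Lz=((c_k-c_0)^\top z)_{k=1}^m$ is a bijection from $\Z$ to $\R^m$. For some positive $\alpha_0,\dots,\alpha_m$ summing to one, \eqref{eq:kkt} holds with $\sum_k\alpha_kc_k$ in place of $\nabla f(d^*)$ and with $r>0$ off $\X_0$.
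\end{assumption}

Let $\Psi=(L|_\Z)^{-1}L$, $n_0=\lceil1/h\rceil$ and $q=\gamma^{n_0}$. During epoch $j\ge0$, that is, for $jn_0\le t<(j+1)n_0$, the policy $\pi_{\rm Bal}$ follows $\pi_{\rho_j}$ with
\[
\rho_j=d^*-\frac{\Psi o_{jn_0}}{(1-q)q^j}.
\]
If this vector is not at least $d^*/2$, it is replaced by $d^*$. We obtain the following bound (proof in Appendix~\ref{app:adv}).

\begin{theorem}[Exponentially small price]\label{thm:adv}
Under Assumptions~\ref{as:conn} and~\ref{as:adv}, there are $c,C>0$, independent of $\gamma$ and $p_0$, such that
\[
F_\infty^*\le F_1^*\le F_1(\pi_{\rm Bal})\le F_\infty^*+Ce^{-c/h}.
\]
\end{theorem}

Sec.~\ref{sec:examples} shows that the order $1/h$ of the exponent is optimal, and that the analogous statement fails without discounting.

\subsection{Hardness result without connectivity}
A long horizon in a communicating environment does not by itself make first-order planning tractable (proof in Appendix~\ref{app:hard}).

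\begin{proposition}\label{prop:hard}
Fix an integer $p\ge10$. Consider communicating GUMDPs with $n$ states and $h=n^{-p}$ that satisfy Assumptions~\ref{as:conn} and~\ref{as:smooth} with $\kappa=O(n^2)$, except for the strong connectivity requirement. Approximating $F_1^*$ within $h/(5n)$ on these instances is NP-hard.
\end{proposition}

For large $p$, the error in Theo.~\ref{thm:smooth} is below $h/(5n)$. Unless $\mathrm P=\mathrm{NP}$, no efficient method achieves that accuracy for disconnected optima.

\section{Online Learning for GUMDPs in the Single-Trial Regime}\label{sec:learn}

We now remove the model. The agent knows $\S$, $\A$, $\gamma$ and $f$, and its only data come from the trajectory being evaluated. We consider interior optima, $\X_0=\X$. Let $\Var_x$ be the variance of $\lambda(s')$ for $s'\sim P(\cdot|x)$, and define
\begin{equation}\label{eq:Gamma}
v(x)=G(x,x)\,\Var_x,\qquad \Gamma(P)=\inf_{\omega\in\D,\ \omega>0}\ \sum_{x\in\X}\frac{v(x)}{\omega(x)} .
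\end{equation}
This is an experimental design problem, in which $\omega$ is the sampling distribution used to estimate $d^*$.

\subsection{Exploring last}
Decisions based on $1/h$ samples are wrong by roughly $\sqrt h$. Such errors can be repaired as long as the remaining mass is much larger than $\sqrt h$, which is the case for almost $\ell/(2h)$ timesteps. Nearly all of those timesteps carry a negligible total mass, so they can be devoted to the design in \eqref{eq:Gamma}.

The policy $\pi_{\rm Learn}$ uses $N=\lceil\ell^2\rceil$ blocks. Let $T$ be the first timestep with $\gamma^T\le\sqrt h\,e^{\sqrt\ell}$.
\begin{enumerate}
\item Act uniformly at random on $I_1$. Let $\tilde P$ be the empirical kernel, and mark quantities computed from it with a tilde.
\item Choose $\omega\in\D(\tilde P)$ minimizing $\sum_x\tilde v(x)/\omega(x)$ subject to $\omega\ge\tilde d^*/\ell$. Solve \eqref{eq:lp} under $\tilde P$, with $\rho_1$ the stationary occupancy of the uniform policy and $\rho_N=\omega$. Follow $\pi_{\rho_k}$ on $I_k$ for $1<k<N$.
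\item Follow $\pi_\omega$ on $[\tau,T)$. Let $\hat P$ be the empirical kernel of these transitions.
\item Compute the correction $\rho_T^\circ$ in \eqref{eq:corr} under $\hat P$, and follow $\pi_{\rho_T^\circ}$ forever.
\end{enumerate}
If any step is undefined, the policy acts uniformly at random from then on. Write $\Gap_{P'}$ for the optimality gap when the true kernel is $P'$. Its benchmark is the best policy that knows $P'$. We have the following result (proof in Appendix~\ref{app:learn}).

\begin{theorem}[The price of having no simulator]\label{thm:learn}
Let Assumptions~\ref{as:conn} and~\ref{as:smooth} hold at $P$ with $\X_0=\X$. As $\gamma\to1$:
\begin{enumerate}
\item Uniformly over kernels $P'$ in a neighborhood of $P$,
\[
\Gap_{P'}(\pi_{\rm Learn})\le\big(\Gamma(P')+o(1)\big)\frac{h}{\log(1/h)} .
\]
\item For every $\epsilon>0$,
\[
\inf_{\pi\in\Pi_{\rm NM}}\ \sup_{\|P'-P\|\le\epsilon}\Gap_{P'}(\pi)\ge\big(\Gamma(P)-o(1)\big)\frac{h}{\log(1/h)} .
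\]
\end{enumerate}
Moreover, $\limsup_{P'\to P}\Gamma(P')\le\Gamma(P)$, so the two bounds match as $\epsilon\to0$.
\end{theorem}

In particular, $F_1(\pi_{\rm Learn})=F_\infty^*+\Lambda h+o(h)$. For entropy maximization, one learning rule is therefore first-order optimal in every communicating environment.

\begin{remark}[When $\Gamma$ is positive]
If $|\A|\ge2$, each pair $x$ is avoided by some $\rho\in\D$. Then $\rho-d^*\in\Z$ is nonzero at $x$, so $G(x,x)>0$. Hence $\Gamma>0$ exactly when some $\Var_x>0$. For entropy with positive transition probabilities, this holds unless the uniform distribution on $\X$ belongs to $\D$.
\end{remark}

\section{Illustrative GUMDPs}\label{sec:examples}
Both examples have states $\{0,1\}$, actions $\{a,b\}$ and a uniform initial state.

\paragraph{Imitation learning}
Action $a$ switches the state, and $b$ draws the next state uniformly. The behavior policy $\beta$ plays $b$ with probability $p\in(0,1)$, and $f(d)=\|d-d_\beta\|^2$. Then $d^*=d_\beta$ and $F_\infty^*=0$. In the order $(0,a),(1,a),(0,b),(1,b)$, the first row of $B$ is $(1,-1,\frac12,-\frac12)$. It follows that $\frac12\|K(m,-m)\|_Q^2=\frac25m^2$, so $\sigma$ equals $0$ on $a$ and $1/10$ on $b$. The optimal schedule plays $a$ while $u>p$ and $b$ afterwards. By Theo.~\ref{thm:smooth},
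\[
F_1^*=\frac{p^2}{20}h+O(h^{7/6}),\qquad F_1(\pi)\ge\frac p{20}h-O(h^{7/6})\quad\text{for all stationary }\pi .
\]
Asymptotically, $\beta$ itself is worse than the best imitator of $\beta$ by a factor of at least $1/p$.

\paragraph{Adversarial MDP}
From state $0$, the next state is uniform. From state $1$, actions $a$ and $b$ lead to state $0$ with probabilities $1/4$ and $3/4$. Let $f(d)=\max\{d(0),d(1)\}+d(0,b)$, where $d(s)$ is the state marginal. On $\X_0=\{(0,a),(1,a),(1,b)\}$ we have $d^*=(\frac12,\frac14,\frac14)$, and $\Z$ is spanned by $(-2,5,-3)$. Assumption~\ref{as:adv} holds with $\alpha=(\frac12,\frac12)$ and $\lambda=0$, and $F_\infty^*=\frac12$.

Under any policy, the first $n_0$ states coincide with probability at least $4^{-n_0}$, and then $f(\dd)\ge1-1/e$. Since $f\ge\frac12$ always, Theo.~\ref{thm:adv} gives $F_1^*-F_\infty^*=e^{-\Theta(1/h)}$. With an undiscounted odd horizon $H$, parity alone forces a price of at least $1/(2H)$.

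\section{Conclusion \& Limitations}
For nondegenerate GUMDPs with a long effective horizon, the leading term of the single-trial loss is determined by a linear scheduling problem, and the leading term of the learning loss by an experimental design problem. The main limitations are: (i) the bounds are informative only for $\gamma$ close to one, and $\kappa$ can be exponential in the size of the instance; (ii) polynomial dependence on $\kappa$ is claimed only in Theo.~\ref{thm:smooth}; (iii) degenerate optima, such as those arising in exact imitation of a deterministic policy, are not covered; and (iv) Theo.~\ref{thm:learn} requires an interior optimum. We have not tried to optimize the exponent $7/6$.

\appendix

\section{Regularity of common objectives}\label{app:obj}
Suppose that the environment is communicating. Every fully supported stationary policy then has a positive stationary occupancy.

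\paragraph{Objective $f(d)=d^\top\log d$}
At a point of $\D$ with a zero entry, the derivative of $f$ toward a positive point of $\D$ is $-\infty$. Hence $d^*>0$. The function is smooth near $d^*$, with $Q=\mathrm{diag}(1/d^*)$, so Assumptions~\ref{as:conn} and~\ref{as:smooth} hold with $\X_0=\X$.

\paragraph{Objective $f(d)=\|d-d_\beta\|^2$}
Here $Q=2I$ and $d^*$ is the projection of $d_\beta$ onto $\D$. Let $\beta$ be stationary and fully supported. If $d_\beta$ is its stationary occupancy, then $d^*=d_\beta>0$. If $d_\beta$ is its discounted occupancy, then $d^*$ converges to the stationary one as $\gamma\to1$. In that case Theo.~\ref{thm:smooth} applies to each sufficiently large $\gamma$ with a common $\kappa$.

\section{Supplementary materials for Sec.~\ref{sec:plan}}

In Appendices~\ref{app:aux} and~\ref{app:smooth}, the quantities $C$, $1/c$ and the constants in $O(\cdot)$ are bounded by universal polynomials in $\kappa$ and may change between lines. We assume $h\le1/C$, since otherwise Theo.~\ref{thm:smooth} follows by enlarging its constant. \emph{With high probability} (w.h.p.) means with probability at least $1-Ch^{10}$. We write
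\[
\zz=\dd-d^*,\qquad \xi_t=e_{s_{t+1}}-Pe_{x_t},\qquad \mathrm{off}(z)=\sum_{x\notin\X_0}|z(x)| .
\]
Under every policy, the $\xi_t$ are bounded martingale differences and
\begin{equation}\label{eq:step}
Be_{x_t}=e_{s_t}-e_{s_{t+1}}+\xi_t .
\end{equation}

\subsection{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Tracking]\label{lem:track}
Let Assumption~\ref{as:conn} hold. Let $\hat P$ be a kernel with $\|\hat P-P\|\le\epsilon\le1/(2\kappa)$, and let $\rho\in\D(\hat P)$ satisfy $\rho\ge\theta d^*$, where $\theta>0$. Suppose that $\pi_\rho$ is followed, under $P$, on a deterministic interval $I$. Both $\hat P$ and $\rho$ may depend on the history before $I$. For nonnegative, nonincreasing, summable weights $(b_t)_{t\in I}$, put $Y=\sum_{t\in I}b_t(e_{x_t}-\rho)$. Conditionally on that history,
\[
\|\E Y\|\le\frac C\theta\Big(\max_tb_t+\epsilon\sum_tb_t\Big),
\]
and, for every $y\ge1$, with probability at least $1-Ce^{-y^2}$,
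\[
\|Y\|\le\frac C\theta\Big(y\Big(\sum_tb_t^2\Big)^{1/2}+\epsilon\sum_tb_t\Big).
\]
\end{lemma}
\begin{proof}
We use two facts about finite irreducible chains \citep{levin}. The mean return time to a state is the reciprocal of its stationary probability. The expected visit counts during one return cycle are proportional to the stationary distribution.

Consider the chain defined by $\hat P$ and $\pi_\rho$. Every edge $s\to s'$ of the graph in Assumption~\ref{as:conn} has stationary flow at least $\theta/(2\kappa)$, so the chain is irreducible. Apply the first fact to the chain of pairs $(s_t,s_{t+1})$. A return to the edge $(s,s')$ requires a passage from $s'$ to $s$, so the mean time of that passage is at most $2\kappa/\theta$. By strong connectivity, all mean hitting times are at most $C/\theta$.

Fix a pair $\bar x$ and a state $\bar s$. In this chain, let $\varphi(x)$ be the expected sum of $\one(x_t=\bar x)-\rho(\bar x)$, starting from $x_0=x$ and stopping just before the first $t\ge1$ with $s_t=\bar s$. Put $\bar\varphi(s)=\sum_a\pi_\rho(a|s)\varphi(s,a)$. Then $|\varphi|\le C/\theta$, and $\bar\varphi(\bar s)=0$ by the second fact. Conditioning on the first transition gives $\varphi(x)=\one(x=\bar x)-\rho(\bar x)+\bar\varphi^\top\hat Pe_x$. Along the actual trajectory, therefore,
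\begin{equation}\label{eq:poisson}
\begin{split}
\one(x_t=\bar x)-\rho(\bar x)={}&\big[\varphi(x_t)-\bar\varphi(s_t)+\bar\varphi^\top\xi_t\big]\\
&+\big[\bar\varphi(s_t)-\bar\varphi(s_{t+1})\big]+\bar\varphi^\top(P-\hat P)e_{x_t}.
\end{split}
\end{equation}
The first bracket is a martingale difference bounded by $C/\theta$. By summation by parts, the weighted sum of the second bracket is $O(\max_tb_t/\theta)$. The last term is $O(\epsilon/\theta)$. Take expectations for the first claim. For the second, use Azuma's inequality and a union bound over $\bar x$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Under Assumption~\ref{as:conn}, $B:\V\to\W$ has a right inverse of norm at most $C$. If Assumption~\ref{as:smooth} also holds, then $K$ is well defined and linear, its range is $Q$-orthogonal to $\Z$, and $K,G,\Phi,\lambda,\sigma$ have norm at most $C$. For all $z\in\R^\X$,
\begin{equation}\label{eq:split}
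z=KBz+\Phi z+O\big(|\one^\top z|+\mathrm{off}(z)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu\in\W$, and let $\epsilon$ be the norm of the orthogonal projection of $B^\top\nu$ onto $\V$. On $\X_0$, the entries of $B^\top\nu$ are within $\epsilon$ of a constant. Their $d^*$-average is zero, so they are at most $2\epsilon$ in absolute value. Thus $\nu(s_t)$ has drift at most $2\epsilon$ in absolute value under $\pi_{d^*}$. Optional stopping and the hitting time bound above give $|\nu(s)-\nu(s')|\le C\epsilon$ for all $s,s'$, whence $\|\nu\|\le C\epsilon$.

The adjoint of $B:\V\to\W$ is therefore bounded below, which yields a right inverse $K_0$ of norm at most $C$. Taking $\nu=\lambda$ and using \eqref{eq:kkt} gives $\|\lambda\|\le C$.

We have $\|G\|\le\kappa$ and $\|\Phi\|\le\kappa^2$. The vector $(I-\Phi)K_0m\in\V$ solves $Bz=m$ and is $Q$-orthogonal to $\Z$, so it is the unique minimizer $Km$. This bounds $K$ and $\sigma$. For $z\in\V$, we have $z-KBz\in\Z$ and $\Phi K=0$, so $z=KBz+\Phi z$. Finally, every $z$ is within $O(|\one^\top z|+\mathrm{off}(z))$ of $\V$.
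\end{proof}

Assumptions~\ref{as:conn} and~\ref{as:smooth} are in force from here to the end of Appendix~\ref{app:smooth}. Define the convex function
\[
\psi(d)=f(d)-f(d^*)-\lambda^\top Bd .
\]
By convexity and \eqref{eq:kkt}, $\psi(d)\ge r^\top d\ge0$ on $\Delta(\X)$.

\begin{lemma}[Growth]\label{lem:growth}
Let $d\in\Delta(\X)$ and $z=d-d^*$. Then
\begin{equation}\label{eq:global}
\|z\|^2\le C\big(\psi(d)+\|Bz\|^2\big).
\end{equation}
If $\|z\|\le c$, then
\begin{equation}\label{eq:local}
\psi(d)\ge\tfrac12\|KBz\|_Q^2+\tfrac12\|\Phi z\|_Q^2+c\,\mathrm{off}(z)-C\|z\|^3 .
\end{equation}
If also $\mathrm{off}(z)=0$, the reverse inequality holds with $+C\|z\|^3$ as its last term.
\end{lemma}
\begin{proof}
Taylor's theorem gives $\psi(d)=r^\top d+\frac12z^\top Qz+O(\|z\|^3)$. By Lemma~\ref{lem:split},
\[
z^\top Qz=\|KBz\|_Q^2+\|\Phi z\|_Q^2+O(\|z\|\,\mathrm{off}(z)).
\]
Since $r^\top d\ge\mathrm{off}(z)/\kappa$, and $r^\top d=0$ when $\mathrm{off}(z)=0$, both local claims follow.

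For $\|z\|\le c$, \eqref{eq:split} and \eqref{eq:local} give
\[
\|z\|^2\le C\big(\|Bz\|^2+\|\Phi z\|_Q^2+\mathrm{off}(z)\big)\le C\big(\|Bz\|^2+\psi(d)+\|z\|^3\big).
\]
Decreasing $c$ absorbs the cubic term. The function $\psi(d^*+z)+\|Bz\|^2$ is convex and vanishes at $0$, so it grows at least linearly along rays beyond radius $c$. As $\|z\|\le2$, \eqref{eq:global} holds everywhere.
\end{proof}

Let
\[
F_0=f(d^*)+h\lambda^\top(p_0-Pd^*),\qquad \N(\pi)=\sum_tw_t^2\,\E\sigma(x_t),\qquad C_0=2+\max_x\sigma(x).
\]

\begin{lemma}[Objective decomposition]\label{lem:dec}\leavevmode
\begin{enumerate}
\item[(a)] $F_\infty^*=F_0+O(h^2)$.
\item[(b)] If $F_1(\pi)\le F_0+C_0h$, then $\E\|\zz\|^2\le Ch$ and
\[
F_1(\pi)\ge F_0+\N(\pi)+\tfrac12\E\min\{\|\Phi\zz\|_Q^2,h\}-Ch^{6/5}.
\]
\item[(c)] If $\pi$ uses only pairs in $\X_0$ and $\|\zz\|\le h^{2/5}$ w.h.p., then
\[
F_1(\pi)\le F_0+\N(\pi)+\tfrac12\E\|\Phi\zz\|_Q^2+Ch^{6/5}.
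\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $M=\sum_tw_t\xi_t$. Since $\sum_tw_te_{s_{t+1}}=P\dd+M$, summing \eqref{eq:step} gives the pathwise identity
\begin{equation}\label{eq:flow}
B\zz=B\dd=\gamma M+h(e_{s_0}-P\dd).
\end{equation}
As $\E M=0$, we obtain, for every policy,
\begin{align}
F_1(\pi)&=F_0+\E\psi(\dd)-h\lambda^\top P\,\E\zz,\label{eq:F1}\\
F_\infty(\pi)&=F_0+\psi(\E\dd)-h\lambda^\top P\,\E\zz.\label{eq:Finf}
\end{align}
We have $\sum_tw_t^2=h/(1+\gamma)$ and $B\zz=M+O(h)$. Orthogonality of martingale differences and Azuma's inequality give
\begin{equation}\label{eq:noise}
\E\|B\zz\|^2\le Ch,\qquad \tfrac12\E\|KB\zz\|_Q^2=\N(\pi)+O(h^{3/2}),\qquad \|B\zz\|\le C\ell\sqrt h\ \text{ w.h.p.}
\end{equation}

(a) By \eqref{eq:flow}, $\|B\E\zz\|\le Ch$. Thus \eqref{eq:global} and \eqref{eq:Finf} give
\[
F_\infty(\pi)-F_0\ge c\|\E\zz\|^2-Ch\|\E\zz\|-Ch^2\ge-Ch^2 .
\]
For $\pi_{d^*}$, Lemma~\ref{lem:track} gives $\|\E\zz\|\le Ch$, and $\mathrm{off}(\E\zz)=0$. Lemma~\ref{lem:growth} then yields $F_\infty(\pi_{d^*})\le F_0+Ch^2$.

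(b) By \eqref{eq:F1}, $\E\psi(\dd)\le Ch$. Hence $\E\|\zz\|^2\le Ch$ by \eqref{eq:global} and \eqref{eq:noise}, and the last term of \eqref{eq:F1} is $O(h^{3/2})$. On the event $\|B\zz\|\le C\ell\sqrt h$, we claim that
\[
\psi(\dd)\ge\tfrac12\|KB\zz\|_Q^2+\tfrac12\min\{\|\Phi\zz\|_Q^2,h\}-Ch^{6/5}.
\]
If $\|\zz\|\le h^{2/5}$, this follows from \eqref{eq:local}. Otherwise \eqref{eq:global} gives $\psi(\dd)\ge ch^{4/5}-C\ell^2h$, which exceeds the right side because the latter is at most $C\ell^2h$. Take expectations, using $\psi\ge0$ off the event.

(c) The last term of \eqref{eq:F1} is $O(h^{7/5})$. Apply the reverse of \eqref{eq:local}, followed by \eqref{eq:noise}.
\end{proof}

\begin{lemma}[Discretization]\label{lem:lp}
If $N\ge2\kappa+1$ and $\rho_1,\rho_N\in\D$ are supported on $\X_0$, then \eqref{eq:lp} is feasible and has value at most $\Lambda+C\delta$.
\end{lemma}
\begin{proof}
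Take a schedule in \eqref{eq:Lambda} of cost at most $\Lambda+\delta$, and let $\bar\rho_k$ be its average over $[1-k\delta,1-(k-1)\delta]$. These vectors average to $d^*$ and have cost at most $\Lambda+C\delta$. Put $\theta=(2\kappa+1)\delta$ and
\[
g=\frac{(2\kappa+1)d^*+(1-\theta)(\bar\rho_1+\bar\rho_N)-\rho_1-\rho_N}{N-2}.
\]
Then $Bg=0$ and $\one^\top g=\theta$. Also $g\ge\delta d^*$, because $\rho_1+\rho_N\le2\kappa d^*$. The vectors $\rho_k=(1-\theta)\bar\rho_k+g$, $1<k<N$, are therefore feasible. Each differs from $\bar\rho_k$ by $O(\delta)$, and the two end blocks contribute $O(\delta)$ to the cost.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
\begin{proof}
Let $y_k=\sum_{t\in I_k}w_te_{x_t}$. Since $w_t^2=h\gamma^tw_t$ and $|\gamma^t-u_k|\le\delta$ on $I_k$, for any number of blocks we have
\begin{equation}\label{eq:blocks}
\N(\pi)=h\sum_ku_k\,\sigma^\top\E y_k+O(h\delta).
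\end{equation}
In this proof, $N=\lceil h^{-1/6}\rceil$.

\emph{Lower bound.} We show that every $\pi\in\Pi_{\rm NM}$ satisfies
\begin{equation}\label{eq:master}
F_1(\pi)\ge F_\infty^*+\Lambda h+\tfrac12\E\min\{\|\Phi\zz\|_Q^2,h\}-Ch^{7/6}.
\end{equation}
This is immediate if $F_1(\pi)>F_0+C_0h$. Otherwise Lemma~\ref{lem:dec}(b) gives $\|\E\zz\|\le C\sqrt h$, and it suffices to prove $\N(\pi)\ge h(\Lambda-C\delta)$.

The vectors $\zeta_k=N\E y_k-d^*$ have average $\E\zz$. Summation by parts in \eqref{eq:step} gives $\|B\zeta_k\|\le CNh$. Moreover, $|\one^\top\zeta_k|\le CNh$ and $\mathrm{off}(\zeta_k)\le N\,\mathrm{off}(\E\zz)\le CN\sqrt h$. All three bounds are $O(\delta)$, so \eqref{eq:split} gives
\[
d^*+\Phi(\zeta_k-\E\zz)=N\E y_k+O(\delta).
\]
Since $\E y_k\ge0$ and $d^*\ge1/\kappa$ on $\X_0$, for a sufficiently large $C_1$ the vectors
\[
\rho_k=d^*+(1-C_1\delta)\,\Phi(\zeta_k-\E\zz)
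\]
are nonnegative. They belong to $\D$, average to $d^*$, and satisfy $\rho_k=N\E y_k+O(\delta)$. They thus define a piecewise constant schedule in \eqref{eq:Lambda}, so
\[
\Lambda\le\sum_ku_k\,\sigma^\top\E y_k+C\delta .
\]
Together with \eqref{eq:blocks}, this proves \eqref{eq:master}.

\emph{Upper bound.} Consider $\pi_{\rm Sched}$, with $\rho_k$ now the solution of \eqref{eq:lp}. Each block has $\sum_{t\in I_k}w_t^2\le2h\delta$. Lemma~\ref{lem:track}, with $\theta=\delta$, $\epsilon=0$ and $y=\ell$, shows that w.h.p.
\[
\sum_{k<N}\|y_k-\delta\rho_k\|\le C\ell\sqrt h\,\delta^{-3/2}\le C\ell h^{1/4}.
\]
Since $\rho_N=d^*$, it follows that $o_\tau=(1-\gamma^\tau)d^*+O(\ell h^{1/4})$. Hence $\rho_\tau^\circ-d^*$ is a vector in $\Z$ of norm $O(\ell h^{1/12})$. In particular, $\rho_\tau^\circ\in\D$ and $\rho_\tau^\circ\ge d^*/2$.

The last block has $\sum_{t\in I_N}w_t^2\le h\delta^2$. Applying Lemma~\ref{lem:track} again, w.h.p.
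\[
\Phi\zz=\Phi(y_N-\gamma^\tau\rho_\tau^\circ)=O(\ell\delta\sqrt h).
\]
Thus $\E\|\Phi\zz\|_Q^2\le Ch\delta$. The policy uses only $\X_0$, so \eqref{eq:split} and \eqref{eq:noise} give $\|\zz\|\le C\ell\sqrt h\le h^{2/5}$ w.h.p. By \eqref{eq:blocks} and Lemma~\ref{lem:lp}, $\N(\pi_{\rm Sched})\le h(\Lambda+C\delta)$. Lemma~\ref{lem:dec} now yields
\[
F_1(\pi_{\rm Sched})\le F_\infty^*+\Lambda h+Ch^{7/6}.
\]
With \eqref{eq:master}, this proves parts 1 and 2.

\emph{Stationary policies.} We may again assume $F_1(\pi)\le F_0+C_0h$. A stationary policy is recovered from its expected occupancy by normalizing at each state. Hence $\|\E\zz\|\le C\sqrt h$ implies $\pi=\pi_{d^*}+O(\sqrt h)$. Use the identity \eqref{eq:poisson} with $\rho=d^*$ and $\hat P=P$. Under $\pi$, its first bracket has mean $O(\sqrt h)$. Summing with weights $w_t^2$ gives
\[
\N(\pi)=\frac h{1+\gamma}\,\sigma^\top d^*+O(h^{3/2}).
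\]
Part 3 follows from Lemma~\ref{lem:dec}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adv}}\label{app:adv}
\begin{proof}
Constants may now depend arbitrarily on $P$ and $f$, and we may take $h$ small.

\emph{A linear lower bound.} Consider the equations
\[
\sum_{k=0}^m\alpha_kc_k=(B+hP)^\top\lambda+\mu\one\qquad\text{on }\X_0,
\]
in unknowns $\alpha$ with $\sum_k\alpha_k=1$, $\lambda\in\W$ and $\mu\in\R$. The system is square, since $m=\dim\Z=|\X_0|-|\S|$ by Lemma~\ref{lem:split}. At $h=0$, its homogeneous version is $L^\top\alpha'=B^\top\lambda+\mu\one$ on $\X_0$, with $\alpha'\in\R^m$. Pairing with $\Z$ gives $\alpha'=0$. Pairing with $\V$ then gives $\lambda=0$, and so $\mu=0$.

The solution in Assumption~\ref{as:adv} therefore extends continuously to small $h$. It keeps $\alpha>0$ and a positive residual $r$ off $\X_0$. Write $c_\alpha=\sum_k\alpha_kc_k$. Identity \eqref{eq:flow} does not involve $f$, and it gives $(B+hP)\E\dd=hp_0$. For every policy, therefore,
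\[
F_\infty(\pi)\ge c_\alpha^\top\E\dd=h\lambda^\top p_0+\mu+r^\top\E\dd .
\]
As $\pi_{\rm Bal}$ uses only $\X_0$, it satisfies $c_\alpha^\top\E\dd\le F_\infty^*$. It remains to bound $\E g(\dd)$ under $\pi_{\rm Bal}$, where $g(d)=f(d)-c_\alpha^\top d$ is nonnegative and Lipschitz.

\emph{Balancing the active costs.} For $h\le1/2$ we have $q\in[1/8,1/e]$. Epoch $j$ has mass $(1-q)q^j$, and its squared weights sum to at most $hq^{2j}$. Let $Y_j$ be the sum of $w_t(e_{x_t}-\rho_j)$ over this epoch. Call the epoch \emph{good} if $\|Y_j\|\le\eta q^j$, where $\eta>0$ is a small constant. Since $\rho_j\ge d^*/2$ always, Lemma~\ref{lem:track} with $y$ proportional to $\eta/\sqrt h$ shows that each epoch is bad with probability at most $Ce^{-c/h}$.

We have $\Psi d^*=0$ and $\Psi^2=\Psi$. Thus, if $\rho_j$ is not replaced by $d^*$, then $\Psi o_{(j+1)n_0}=\Psi Y_j$. If epoch $j$ is also good, the next proposed vector differs from $d^*$ by an element of $\Z$ of norm $O(\eta)$. For small $\eta$ it is not replaced either.

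Suppose that the first $j$ epochs are good. By induction, $d'=o_{jn_0}+q^jd^*$ satisfies $\|d'-d^*\|=O(\eta)$ and $\|Ld'\|\le Cq^j$. For small $\eta$, the maximum defining $f(d')$ is attained among $c_0,\dots,c_m$, so $g(d')\le Cq^j$. Since $\|\dd-d'\|\le2q^j$, also $g(\dd)\le Cq^j$. In particular, $g(\dd)=0$ if all epochs are good. Summing over the first bad epoch gives $\E g(\dd)\le Ce^{-c/h}\sum_jq^j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
\begin{proof}
We reduce from deciding whether a connected undirected graph on $n\ge2$ vertices has a Hamiltonian path from a given vertex $s_0$. States are vertices, and the agent starts at $s_0$. One action stays in place. The others move deterministically to neighbors, with duplicates added so that each state has $n$ actions. Let $d^*$ be uniform on the staying pairs, let $r$ be the indicator of the moving pairs, and put
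\[
f(d)=\|d-d^*\|^2+r^\top d .
\]
All stated conditions hold, with $Q=2I$ and $\lambda=0$.

If the path exists, follow it, moving at the first timesteps with $\gamma^t\le j/n$ for $j=n-1,\dots,1$. The moves have total weight at most $h(n-1)/2$. Each staying pair has mass within $2h$ of $1/n$, so $\|\zz\|^2\le5nh^2$. Hence $F_1^*\le h\big(\frac{n-1}2+\frac1{4n}\big)$.

Suppose there is no such path, and consider a trajectory with $f(\dd)\le nh$. Every staying pair has mass at least $b=1/n-\sqrt{nh}>0$. A move made while $j$ vertices are still unvisited therefore has weight at least $hjb$. The moves that discover new vertices have $j=n-1,\dots,1$, and there is at least one further move with $j\ge1$. Thus
\[
f(\dd)\ge hb\Big(\frac{n(n-1)}2+1\Big)\ge h\Big(\frac{n-1}2+\frac3{4n}\Big).
\]
The final bound also holds when $f(\dd)>nh$. The two cases are separated by $h/(2n)$.
\end{proof}

\section{Supplementary materials for Sec.~\ref{sec:learn}}\label{app:learn}

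Constants here may depend on $P$ and $f$, but are uniform over a neighborhood of $P$. The notation $\tO$ also hides powers of $\ell$.

\subsection{Dependence on the kernel}
\begin{lemma}\label{lem:pert}
On a neighborhood of $P$, the minimizer $d^*$ is unique, Assumptions~\ref{as:conn} and~\ref{as:smooth} hold with $\X_0=\X$ and a common $\kappa$, and $d^*,\lambda,Q,G,\Phi,\sigma,v,\Lambda$ are Lipschitz functions of the kernel. For kernels $P_1,P_2$ in this neighborhood at distance $\epsilon$,
\begin{equation}\label{eq:sens}
\Phi_1(d_2^*-d_1^*)=-G_1(P_2-P_1)^\top\lambda_1+O(\epsilon^2).
\end{equation}
There is an affine map $A:\D(P_1)\to\D(P_2)$ with $Ad_1^*=d_2^*$, $A\rho=\rho+O(\epsilon)$ and $A\rho\ge(1-C\epsilon)\rho$. Finally, $\Gamma$ is bounded and upper semicontinuous.
\end{lemma}
\begin{proof}
Consider the equations $\nabla f(d)=B^\top\lambda+\mu\one$, $Bd=0$ and $\one^\top d=1$. Here $\lambda\in\W$ and the second equation takes values in $\W$, so the system is square. A vector $(z,\nu,m)$ in the kernel of its Jacobian satisfies $z\in\Z$ and $Qz=B^\top\nu+m\one$. Pairing with $z$ gives $z=0$, and Lemma~\ref{lem:split} then gives $\nu=0$ and $m=0$.

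By the implicit function theorem, the solution is a $C^2$ function of the transition kernel. It remains positive, and it minimizes $f$ by convexity. The space $\Z$ has constant dimension and varies smoothly, so the Hessian remains positive definite on it. This gives uniqueness, a common $\kappa$, and all the Lipschitz claims except the one for $\Lambda$.

Subtracting the optimality conditions gives
\[
Q_1(d_2^*-d_1^*)=B_1^\top(\lambda_2-\lambda_1)+(\mu_2-\mu_1)\one-(P_2-P_1)^\top\lambda_1+O(\epsilon^2).
\]
Multiply by $G_1$ and use $G_1B_1^\top=0$ and $G_1\one=0$ to obtain \eqref{eq:sens}.

Set $A\rho=d_2^*+(1-C_1\epsilon)\Phi_2(\rho-d_1^*)$. Since $\Phi_1$ fixes $\rho-d_1^*$,
\[
A\rho=(1-C_1\epsilon)(\rho+O(\epsilon))+C_1\epsilon\,d_2^*,
\]
where the implicit constant does not depend on $C_1$. Taking $C_1$ large and shrinking the neighborhood gives the stated properties of $A$. Applying $A$ to schedules shows that $\Lambda$ is Lipschitz. Applying it to a fixed positive design shows that $\Gamma$ is upper semicontinuous. The design $d^*$ shows that $\Gamma$ is bounded.
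\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}, part 1}
\begin{proof}
Let the true kernel range over a smaller neighborhood inside that of Lemma~\ref{lem:pert}, and denote it by $P$. We have $\delta=\Theta(\ell^{-2})$ and
\[
n:=T-\tau=(1+o(1))\frac{\ell}{2h}.
\]
All pathwise estimates below hold w.h.p. In particular, they show that every step of the policy is then defined.

\emph{Warm-up and design.} The stationary occupancy of the uniform policy is bounded below and Lipschitz in the kernel, because its chain is irreducible. By Lemma~\ref{lem:track} with unit weights, each pair is visited $\Theta(|I_1|)=\Theta(\delta/h)$ times in $I_1$. Azuma's inequality for $\sum_{t\in I_1}\one(x_t=x)\xi_t$ then gives $\|\tilde P-P\|=\tO(\sqrt h)$.

Take a positive $\omega_0\in\D$ whose cost in \eqref{eq:Gamma} is at most $\Gamma+1/\ell$, and let $A:\D\to\D(\tilde P)$ be as in Lemma~\ref{lem:pert}. The vector $(1-1/\ell)A\omega_0+\tilde d^*/\ell$ is feasible in step 2 and is at least $(1-o(1))\omega_0$. On the feasible set, replacing $\tilde v$ by $v$ changes the cost by $\tO(\sqrt h)$. The chosen design therefore satisfies
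\begin{equation}\label{eq:design}
\sum_x\frac{v(x)}{\omega(x)}\le\Gamma+o(1),\qquad \omega\ge c/\ell .
\end{equation}

\emph{Schedule and exploration.} The schedule program is feasible by Lemma~\ref{lem:lp}. Apply Lemma~\ref{lem:track} with $1/\theta=\tO(1)$ and $\epsilon=\tO(\sqrt h)$ to the blocks $I_k$, $1<k<N$, and to $[\tau,T)$. On $I_1$, apply it to the true stationary occupancy of the uniform policy, which is $\rho_1+\tO(\sqrt h)$. We obtain
\begin{equation}\label{eq:ontrack}
y_k=\delta\rho_k+\tO(\sqrt h)\quad(k<N),\qquad o_T+\gamma^T\omega=d^*+\tO(\sqrt h).
\end{equation}
With unit weights, the lemma shows that the number $n_x$ of visits to $x$ during $[\tau,T)$ satisfies
\begin{equation}\label{eq:counts}
n_x=n\,\omega(x)\big(1+\tO(\sqrt h)\big).
\end{equation}
Azuma's inequality then gives $\|\hat P-P\|=\tO(\sqrt h)$.

\emph{Correction.} Since $\tilde\Phi$ fixes $\omega-\tilde d^*$, we have $\hat\Phi(\omega-\hat d^*)=\omega-\hat d^*+\tO(\sqrt h)$. Substituting \eqref{eq:ontrack} into \eqref{eq:corr} gives
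\[
\rho_T^\circ=\omega+\tO(\gamma^{-T}\sqrt h)=\omega+\tO(e^{-\sqrt\ell}).
\]
Thus $\rho_T^\circ\ge\omega/2$ and $\rho_T^\circ\in\D(\hat P)$. By Lemma~\ref{lem:track},
\[
\dd=o_T+\gamma^T\rho_T^\circ+\tO(\gamma^T\sqrt h).
\]
Consequently $\zz=\tO(\sqrt h)$ and $\hat\Phi(\dd-\hat d^*)=O(h^{3/4})$. Replacing $\hat\Phi$ by $\Phi$ costs $\tO(h)$, so \eqref{eq:sens} gives
\[
\Phi\zz=-G(\hat P-P)^\top\lambda+O(h^{3/4}).
\]

\emph{Estimation error.} Put $Z_x=\sum_{\tau\le t<T}\one(x_t=x)\lambda^\top\xi_t$ and $\eta(x)=Z_x/(n\omega(x))$. The $x$-entry of $(\hat P-P)^\top\lambda$ is $Z_x/n_x$, which equals $\eta(x)+\tO(h)$ by \eqref{eq:counts}. Since $GQG=G$,
\[
\|\Phi\zz\|_Q^2=\eta^\top G\eta+\tO(h^{5/4}).
\]
Condition on a history up to $\tau$ on which the warm-up estimates hold. Then $\omega$ is fixed, and $\|\eta\|\le C\ell$ surely, so exceptional events contribute negligibly to expectations. The $Z_x$ are orthogonal martingale sums with $\E Z_x^2=\Var_x\,\E n_x$. By \eqref{eq:design} and \eqref{eq:counts}, the conditional expectation of $\eta^\top G\eta$ is at most $(\Gamma+o(1))/n$. Hence
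\[
\tfrac12\E\|\Phi\zz\|_Q^2\le(\Gamma+o(1))\,h/\ell .
\]

Finally, \eqref{eq:blocks}, \eqref{eq:ontrack} and Lemmas~\ref{lem:lp} and~\ref{lem:pert} give $\N(\pi_{\rm Learn})\le\Lambda h+O(h/\ell^2)$. By Lemma~\ref{lem:dec},
\[
F_1(\pi_{\rm Learn})\le F_\infty^*+\Lambda h+(\Gamma+o(1))\,h/\ell .
\]
Subtract the expansion of $F_1^*$ in Theo.~\ref{thm:smooth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}, part 2}
We use the following form of the van Trees inequality \citep{vantrees,gill}. Let an observation take finitely many values, with probabilities that are positive and smooth in a parameter $\theta$ ranging over a cube. Let $\theta$ have a smooth prior density that vanishes on the boundary and has finite Fisher information. Let $J$ be the sum of the prior's information matrix and the prior average of the observation's information matrix. Then, for any matrix $A$ and any estimator $g$,
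\[
\E\big[(g-A\theta)(g-A\theta)^\top\big]\succeq AJ^{-1}A^\top .
\]

\begin{proof}
Fix an arbitrary policy $\pi$ for each $\gamma$. We show that its running occupancy yields an estimator of a parameter of the kernel.

\emph{A local family.} Let $\X_+=\{x:\Var_x>0\}$. If this set is empty, then $\Gamma=0$ and there is nothing to prove. Redefine $T$ as the first timestep with $\gamma^T\le\sqrt h/\ell$, so that $T=(1+o(1))\ell/(2h)$. Fix $R>0$, on which constants may now depend. Let $\Theta=[-R/\sqrt T,R/\sqrt T]^{\X_+}$, with vectors extended by zero outside $\X_+$. For $x\in\X_+$ define
\[
P_\theta(s'|x)=P(s'|x)\Big(1+\theta_x\,\frac{\lambda(s')-\lambda^\top P(\cdot|x)}{\Var_x}\Big),
\]
and leave the other columns unchanged. For small $h$, these are kernels within $\epsilon$ of $P$ and with the same support as $P$. They satisfy $(P_\theta-P)^\top\lambda=\theta$. A subscript $\theta$ marks quantities computed under $P_\theta$.

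Let $\bar g=\sup_{\theta\in\Theta}\Gap_{P_\theta}(\pi)$. We may assume $\bar g\le h$, since otherwise the desired bound holds. Theo.~\ref{thm:smooth}, Lemma~\ref{lem:dec}(b) and \eqref{eq:master}, applied under $P_\theta$ with $\zz_\theta=\dd-d_\theta^*$, give
\begin{equation}\label{eq:riskgap}
\E_\theta\|\zz_\theta\|^2\le Ch,\qquad \E_\theta\min\{\|\Phi_\theta\zz_\theta\|_{Q_\theta}^2,h\}\le2\bar g+Ch^{7/6}.
\end{equation}

\emph{The estimator.} The vector $g_0=\Phi(o_T-d^*)$ depends only on the first $T$ transitions. By \eqref{eq:sens} and $\|\dd-o_T\|\le\gamma^T$,
\[
g_0+G\theta=\Phi_\theta\zz_\theta+O\big(\gamma^T+T^{-1/2}\|\zz_\theta\|+T^{-1}\big).
\]
The remainder has second moment $O(h/\ell^2)=o(1/T)$. Let $g$ be the projection of $g_0$ onto the convex set $-G\Theta$ in the Euclidean space $(\Z,\|\cdot\|_Q)$. This set has diameter $O(T^{-1/2})$, which is less than $\sqrt h$ for small $h$. Hence
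\[
\|g+G\theta\|_Q\le\min\{\|g_0+G\theta\|_Q,\sqrt h\}.
\]
On $\Z_\theta$, the norms defined by $Q$ and $Q_\theta$ agree up to a factor $1+o(1)$. Minkowski's inequality and \eqref{eq:riskgap} now give, uniformly on $\Theta$,
\begin{equation}\label{eq:riskup}
\E_\theta\|g+G\theta\|_Q^2\le(2+o(1))\,\bar g+o(1/T).
\end{equation}

\emph{The information bound.} Fix a smooth density on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information $i_0$. Draw the coordinates of $\theta$ independently from its rescaling to $[-R/\sqrt T,R/\sqrt T]$.

One transition from $x\in\X_+$ has information $(1+o(1))/\Var_x$ about $\theta_x$. The policy's factors in the likelihood do not depend on $\theta$, and the scores of different coordinates are orthogonal martingales. For the first $T$ transitions, $J$ is therefore diagonal, with
\[
J(x,x)=T\Big(\frac{(1+o(1))\,\bar\omega(x)}{\Var_x}+\frac{i_0}{R^2}\Big),
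\]
where $\bar\omega=T^{-1}\E\sum_{t<T}e_{x_t}$ and the expectation includes the prior. Apply the van Trees inequality to the target $-G\theta$. Both sides have range in $\Z$, where $Q$ is positive definite, so we may take traces against $Q$. Since $GQG=G$,
\begin{equation}\label{eq:risklow}
\E\|g+G\theta\|_Q^2\ge\sum_{x\in\X_+}\frac{G(x,x)}{J(x,x)} .
\end{equation}

Summing \eqref{eq:step} under $P_\theta$ shows that $\|B\bar\omega\|=O(T^{-1/2})$. Every limit point $\omega$ of $\bar\omega$ thus belongs to $\D$. Put $b=\kappa i_0\max_x\Var_x/R^2$. Since $(\omega+bd^*)/(1+b)$ is a positive element of $\D$,
\[
\sum_{x\in\X_+}\frac{v(x)}{\omega(x)+i_0\Var_x/R^2}\ \ge\ \sum_x\frac{v(x)}{\omega(x)+bd^*(x)}\ \ge\ \frac{\Gamma}{1+b}.
\]
Combining this with \eqref{eq:riskup} and \eqref{eq:risklow} gives $\liminf_{\gamma\to1}2T\bar g\ge\Gamma/(1+b)$. Finally, $2T=(1+o(1))\ell/h$, and $b\to0$ as $R\to\infty$.
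\end{proof}

\end{document}
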